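# How much can joint estimation improve quantile regression?

Claude

*Autonomous unpublished manuscript*

**Abstract**

At a single level of a linear quantile regression model, the Newey–Powell estimator and Otsu's conditional empirical likelihood estimator are efficient. We determine how far their variance can be reduced by also imposing linearity at other levels, with no restrictions linking the coefficients. Suppose that the regressors are bounded and that the conditional distributions are bi-log-concave, with densities at the median bounded above and away from zero. Then the variance at any one level falls by a factor of at most $\sqrt2$, and that of any linear combination across levels by a factor of at most $2$. Both constants are sharp, already in simple regression. If all conditional quantiles are linear, the bounds apply to every estimator in the local asymptotic minimax sense. For each finite set of levels we find the exact maximal gain at each level, and attain it with asymmetric Laplace errors. If all quantiles are linear, the densities are log-concave and there are $q\ge2$ coefficients, the maximal gain at one level falls short of $\sqrt2$ by an amount of exact order $q^{-2}$. Under a shape condition with index $\gamma$ that admits heavy tails, the two sharp constants become $\sqrt{1+\gamma^2}$ and $1+\gamma^2$.

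JEL classification: C14; C21

Keywords: Quantile regression; Efficiency bound; Log-concavity

## 1 Introduction

This paper asks how much precision is lost when regression quantiles are estimated one level at a time. Otsu (2003) showed that conditional empirical likelihood (CEL) attains the efficiency bound of Newey and Powell (1990) for a single conditional quantile restriction. His Section 6.1 imposes the restrictions at several levels simultaneously, and states that the asymptotic variance at each level is unchanged. The efficiency bound does have this property in location-scale models, but not in general. We find the largest factor by which it can fail.

The existence of a gain is known. Chen, Lin, Wang, and Ying (2017) studied the efficient score when all quantiles are linear, and showed that other levels can carry information once there are at least two coefficients. Dimitriadis, Fissler, and Ziegel (2020) showed that M-estimators generally miss the efficiency bound in models for two quantiles. They traced this "efficiency gap" to heterogeneity of the two conditional densities and evaluated it numerically. Yang and He (2012) and Feng, Chen, and He (2015) proposed Bayesian procedures that fit several levels together. We know of no earlier sharp bound on the size of the gain.

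Define the gain as the asymptotic variance of the efficient single-level estimators divided by the joint efficiency bound. Apart from boundedness conditions, our only assumption is a shape restriction with an index $\gamma>0$. All log-concave densities satisfy it with $\gamma=1$, and all Student densities with at least one degree of freedom satisfy it with $\gamma=2$. Within the class, the shape may vary with the regressors. There are four results.

(i) **Lower bounds on the variance.** The gain is at most $\sqrt{1+\gamma^2}$ at one level, and at most $1+\gamma^2$ for a linear combination across levels. These constants do not depend on the design, the number of regressors, or the number and location of the levels. When all quantiles are linear, no estimator does better in local asymptotic minimax risk.

(ii) **Sharpness.** Both constants are approached in models with an intercept and one slope.

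(iii) **Finite grids.** For every finite set of levels, we compute the largest possible gain at each level and construct a model that attains it. For $\gamma=1$ this model has log-concave densities. Adding the two quartile restrictions to a median regression then gives a gain of exactly $5/4$ in the best case.

(iv) **Number of regressors.** If all quantiles are linear and the densities are log-concave, the largest gain at one level with $q\ge2$ coefficients lies between $\sqrt2-C_1q^{-2}$ and $\sqrt2-C_2q^{-2}$, for positive constants $C_1,C_2$.

Thus, under log-concavity, an efficient single-level estimator retains at least 70.7% efficiency, however many other quantiles are known to be linear. This is a worst-case statement in the tradition of Hodges and Lehmann (1956). Some shape restriction is necessary, since the gain is unbounded over unimodal densities. The question differs from that of composite quantile regression (Zou and Yuan (2008)), where the gain comes from assuming equal slopes across levels.

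The proofs rest on a geometric observation. Each level determines a $q$-dimensional space of optimal instruments, and other levels are informative only because this space turns as the level changes. The shape restriction limits the speed at which it can turn.

Section 2 defines the variances to be compared. Section 3 gives the lower bounds, and Section 4 gives the examples. Section 5 treats the number of regressors. Section 6 contains extensions, and Section 7 lists open questions. Proofs and auxiliary lemmas are in the appendices.

## 2 Setup and background

Let $(y_i,x_i)$, $i=1,\dots,n$, be i.i.d. copies of $(y,x)$, where $x\in\mathbb R^q$ includes a constant. Write $Q_\tau(y|x)$ for the conditional quantile function, and fix levels $0<\tau_1<\dots<\tau_L<1$. We consider the *grid model*

$$Q_{\tau_\ell}(y|x)=x'\beta(\tau_\ell),\qquad \ell=1,\dots,L,\tag{1}$$

which is model (33) of Otsu (2003), and the more restrictive *global model*

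$$Q_\tau(y|x)=x'\beta(\tau)\qquad\text{for all }\tau\in(0,1).\tag{2}$$

Let $f(x,\tau)=f_{y|x}(Q_\tau(y|x)|x)$ be the conditional density-quantile function, and put

$$A_{ab}=E[f(x,\tau_a)f(x,\tau_b)xx'],\qquad \Omega_{ab}=\min\{\tau_a,\tau_b\}-\tau_a\tau_b .$$

We compare three $qL\times qL$ matrices. Their subscripts refer to $q\times q$ blocks, and matrix inequalities are in the positive semidefinite order.

First, apply an efficient single-level estimator, such as CEL, separately at each level. The stacked estimator has asymptotic variance $V^S$, where

$$V^S_{ab}=\Omega_{ab}A_{aa}^{-1}A_{ab}A_{bb}^{-1}.$$

In particular, $V^S_{\ell\ell}=\tau_\ell(1-\tau_\ell)A_{\ell\ell}^{-1}$ is the Newey–Powell variance.

Second, Chamberlain's (1987) bound for the $L$ conditional moment restrictions in (1) is

$$V^J=J^{-1},\qquad J_{ab}=(\Omega^{-1})_{ab}A_{ab}.$$

If $x$ takes finitely many values, $V^J$ is attained by optimally weighted minimum distance applied to the within-cell sample quantiles, as in Chamberlain (1994). The examples in Section 4 are of this kind, so their gains are realized by a standard estimator.

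Third, let $\mathcal B$ be the set of nonzero smooth functions $b:(0,1)\to\mathbb R^q$ with compact support. For $c=(c_1',\dots,c_L')'$, define

$$c'V^Gc=\sup_{b\in\mathcal B}\frac{\big(\sum_\ell c_\ell'b(\tau_\ell)\big)^2}{I(b)},\qquad I(b)=\int_0^1E\Big[\big\{\partial_\tau\big(f(x,\tau)x'b(\tau)\big)\big\}^2\Big]d\tau .\tag{3}$$

Lemma B.1 shows that this is a quadratic form in $c$, and Theorem 3.2 shows that it is a variance bound in the global model. All three matrices are defined whether or not (2) holds.

In a location-scale model, $f(x,\tau)$ is a function of $x$ times a function of $\tau$, and direct calculation gives $V^J=V^S$. A gain therefore requires the shape of the conditional distribution to change with $x$.

## 3 Lower bounds

In this section, we bound the gain uniformly over designs and grids. Statements about every $x$ refer to a fixed set of probability one.

**Assumption 1.** *Assume that*

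(i) *$x$ is bounded and $E[xx']$ is nonsingular,*

(ii) *for every $x$, the function $\tau\mapsto Q_\tau(y|x)$ is continuously differentiable on $(0,1)$, with derivative $1/f(x,\tau)>0$,*

(iii) *$f(x,1/2)$ is bounded above and away from zero.*

**Assumption 2.** *For a constant $\gamma>0$ and every $x$, the function $\tau^{-\gamma}f(x,\tau)$ is nonincreasing in $\tau$, and $(1-\tau)^{-\gamma}f(x,\tau)$ is nondecreasing in $\tau$.*

Equivalently, $\log f(x,\cdot)$ is locally Lipschitz and, almost everywhere,

$$-\frac{\gamma}{1-\tau}\le\partial_\tau\log f(x,\tau)\le\frac\gamma\tau .\tag{4}$$

For $\gamma=1$, this says that the conditional distribution and survival functions are both log-concave. This is the bi-log-concavity of Dümbgen, Kolesnyk, and Wilke (2017), which allows multimodal densities. Other values of $\gamma$ correspond to the classes of Laha, Miao, and Wellner (2021). One of our examples satisfies a stronger condition.

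**Assumption 3.** *For every $x$, the function $f(x,\tau)^{1/\gamma}$ is concave in $\tau$.*

Assumption 3 implies Assumption 2. For $\gamma=1$ it is log-concavity of the conditional density, because $\partial_\tau f$ is the derivative of the log density evaluated at $Q_\tau(y|x)$. The Student density with $\nu$ degrees of freedom satisfies it for $\gamma\ge1+1/\nu$.

From now on, write $\kappa=\sqrt{1+\gamma^2}$.

**Theorem 3.1.** *Under Assumptions 1 and 2, for every grid, $V^G\le V^J\le V^S$ and*

(i) *$V^G_{\ell\ell}\ge\kappa^{-1}V^S_{\ell\ell}$ for $\ell=1,\dots,L$,*

(ii) *$V^G\ge\kappa^{-2}V^S$.*

The next result turns these inequalities into risk bounds. In the global model, let $P_{t,b}$ be the distribution with the same design and coefficient curve $\beta+tb$. Put $\theta_{t,b}=\sum_\ell c_\ell'\{\beta(\tau_\ell)+tb(\tau_\ell)\}$.

**Theorem 3.2.** *Let (2) and Assumptions 1 and 2 hold. For each $b\in\mathcal B$ and small $|t|$, $P_{t,b}$ belongs to the global model and satisfies Assumption 2 with index $\gamma+O(|t|)$. For every sequence of estimators $\hat\theta_n$,*

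$$\sup_{b\in\mathcal B}\lim_{M\to\infty}\liminf_{n\to\infty}\sup_{|t|\le M/\sqrt n}nE_{t,b}(\hat\theta_n-\theta_{t,b})^2\ \ge\ c'V^Gc .$$

Hence the risk is at least $c'V^Sc/\kappa^2$, and at least $c'V^Sc/\kappa$ if $c$ involves one level only. This covers likelihood methods, Bayesian methods and smoothing across levels. If the true distribution satisfies Assumption 2 with an index below $\gamma$, the perturbations stay in the class with index $\gamma$. Knowledge of that class then offers no escape from the bound.

## 4 Sharpness

### 4.1 The exact gain on a finite grid

Let

$$s_\ell=\tfrac12\log\frac{\tau_\ell}{1-\tau_\ell},\qquad \Delta_\ell=s_{\ell+1}-s_\ell,\qquad \Delta_0=\Delta_L=\infty .$$

Define the symmetric tridiagonal $L\times L$ matrix $T$ and the constants $\Gamma_\ell$ by

$$T_{\ell\ell}=\frac{\coth\Delta_{\ell-1}+\coth\Delta_\ell}{2},\qquad T_{\ell,\ell+1}=-\frac{\operatorname{sech}(\gamma\Delta_\ell)}{2\sinh\Delta_\ell},\qquad \Gamma_\ell=\frac1{(T^{-1})_{\ell\ell}} .$$

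The matrix $T$ is strictly diagonally dominant, and so is positive definite.

**Example 1.** There are $L$ strata, with indicators $d_1,\dots,d_L$. Stratum $j$ has probability proportional to

$$w_j=\tanh(\gamma\Delta_{j-1})+\tanh(\gamma\Delta_j).$$

A treatment $\xi=\pm1$ is assigned by an independent fair coin. For a constant $\alpha$, let

$$Q_\tau(y|x)=\alpha\xi+\sum_{j=1}^Ld_j\int_{1/2}^\tau\frac{du}{f_j(u)},\qquad f_j(\tau)=\big[\min\{\tau e^{-s_j},(1-\tau)e^{s_j}\}\big]^\gamma .$$

The regressors are $x=(1,d_2,\dots,d_L,\xi)'$, so $q=L+1$. The global model and Assumptions 1–3 hold. For $\gamma=1$, the errors in stratum $j$ are asymmetric Laplace, with mode at their $\tau_j$th quantile.

**Theorem 4.1.**

(i) *Under Assumptions 1 and 2, $V^J_{\ell\ell}\ge\Gamma_\ell^{-1}V^S_{\ell\ell}$ for every $\ell$.*

(ii) *In Example 1, the ratio of the variance under $V^S$ to that under $V^J$ for the coefficient of $\xi$ at $\tau_\ell$ equals $\Gamma_\ell$, for every $\ell$.*

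(iii) *Always $1\le\Gamma_\ell\le\kappa$. For every $\tau$ and every odd $L$, there is a grid with middle level $\tau_\ell=\tau$ such that $\Gamma_\ell\ge\kappa-CL^{-2}$, where $C$ depends only on $\gamma$.*

The table reports the resulting maximal gains at the median. The last row is explained in Section 6.3.

| Shape restriction | Quartiles | Deciles | Supremum over grids |
|---|---|---|---|
| $\gamma=1$ | $5/4$ | $1.374$ | $\sqrt2$ |
| $\gamma=2$ | $41/25$ | $2.101$ | $\sqrt5$ |
| None | $2$ | $5$ | $\infty$ |

### 4.2 Simple regression

Example 1 uses more regressors as the grid is refined. Under Assumption 2 alone, one nonconstant regressor suffices for both parts of Theorem 3.1.

**Example 2.** Take a grid with $\Delta_1=\dots=\Delta_{L-1}=\Delta$. Let $\zeta$ be the triangular wave of period $2\Delta$ and slopes $\pm1$ with $\zeta(s_\ell)=(-1)^\ell\Delta/2$. Put

$$f_\pm(\tau)=\{\tau(1-\tau)\}^{\gamma/2}\exp\Big\{\pm\gamma\,\zeta\Big(\tfrac12\log\frac\tau{1-\tau}\Big)\Big\}.$$

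Let $x=(1,z)'$, where $z$ equals $-1,0,1$ with probabilities $\epsilon/2,\,1-\epsilon,\,\epsilon/2$, and let

$$Q_\tau(y|x)=\frac{1+z}2\int_{1/2}^\tau\frac{du}{f_+(u)}+\frac{1-z}2\int_{1/2}^\tau\frac{du}{f_-(u)} .$$

Both $f_+$ and $f_-$ satisfy (4). Assumption 2 is preserved under convex combinations of $1/f$. Thus the global model and Assumptions 1 and 2 hold.

**Theorem 4.2.** *Fix $\tau\in(0,1)$ and $\eta>0$. In Example 2, one can choose $\epsilon$ and a grid containing $\tau$ so that $c'V^Sc/c'V^Jc$ exceeds $\kappa-\eta$ for the slope at $\tau$, and exceeds $\kappa^2-\eta$ for some linear combination of the slopes.*

## 5 Log-concave densities: the number of regressors

The densities in Example 2 oscillate, which log-concavity forbids. In this section, we show that the number of regressors then matters.

Fix a level $\tau$ and take $L=1$, $\tau_1=\tau$. Let $G_q$ be the supremum of $c'V^Sc/c'V^Gc$ over $c\ne0$ and over all global models with $q$ coefficients that satisfy Assumption 1 and have log-concave conditional densities.

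**Theorem 5.1.** *There are absolute constants $C_1,C_2>0$ such that, for every $\tau$ and every $q\ge2$,*

$$\sqrt2-C_1q^{-2}\le G_q\le\sqrt2-C_2q^{-2}.$$

A gain near $\sqrt2$ requires nearly Laplace densities whose modes are spread finely over the quantile levels. Sharp modes at different levels give linearly independent quantile functions, and (2) has room for only $q$ of these.

## 6 Extensions

### 6.1 Tests across levels

The homoskedasticity and symmetry hypotheses in Otsu (2003, Section 6.2) are linear restrictions on the stacked coefficients. Let $W$ be the restriction matrix, with full row rank. Against a violation $\delta/\sqrt n$, a Wald test based on a regular asymptotically normal estimator with variance $V$ has noncentrality $\delta'(WVW')^{-1}\delta$. Under Assumptions 1 and 2, Theorem 3.1 gives

$$\delta'(WV^JW')^{-1}\delta\le(1+\gamma^2)\,\delta'(WV^SW')^{-1}\delta .$$

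For log-concave errors, the test based on separate estimates therefore has Pitman efficiency at least $1/2$ relative to the test based on efficient joint estimates. We do not claim that this constant is sharp for these particular hypotheses.

### 6.2 Continuous regressors

Otsu (2003) assumes continuously distributed regressors. This does not change the suprema in Section 4. The formulas for $Q_\tau(y|x)$ in both examples make sense on the convex hull of the design points, where $1/f$ is a convex combination of its values at those points. This preserves Assumption 2. It also preserves Assumption 3, because a weighted power mean with exponent $-\gamma$ is increasing and concave.

Each discrete design is a weak limit of designs with positive continuous densities on its hull. The matrices $A_{ab}$, and hence $V^S$ and $V^J$, converge along such a sequence.

### 6.3 No shape restriction

Whenever the $A_{aa}$ are finite and nonsingular, the inequality $(J^{-1})_{\ell\ell}\ge J_{\ell\ell}^{-1}$ bounds the gain at $\tau_\ell$ in the grid model by

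$$T_{\ell\ell}=\tau_\ell(1-\tau_\ell)\Big(\frac1{\tau_\ell-\tau_{\ell-1}}+\frac1{\tau_{\ell+1}-\tau_\ell}\Big),\qquad\tau_0=0,\quad\tau_{L+1}=1.$$

As $\gamma\to\infty$, $\Gamma_\ell\to T_{\ell\ell}$. The densities in Example 1 are unimodal, so this bound is sharp even among unimodal densities. At the median of the grid $\tau_\ell=\ell/(L+1)$ with $L$ odd, it equals $(L+1)/2$.

## 7 Conclusion

Under Assumptions 1 and 2, joint estimation improves on efficient single-level estimation by a factor of at most $\sqrt{1+\gamma^2}$ at one level and $1+\gamma^2$ across levels, and neither constant can be lowered. Two questions remain for log-concave densities. We have shown that $\sqrt2$ is sharp in that class, but the sharpness of $2$ only in the larger bi-log-concave class. We have also found the order of $\sqrt2-G_q$, but not the exact value of $G_q$.

## A Mathematical proofs

### Notation

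Let $H$ be the space of square integrable functions of $x$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. We identify $\tau$ with $s=\frac12\log\{\tau/(1-\tau)\}$, and a dot denotes differentiation in $s$. This is the classical time change that turns the standardized Brownian bridge into an Ornstein–Uhlenbeck process (Anderson and Darling (1952)). We have $\dot\tau=2\tau(1-\tau)$ and

$$R_{ab}\equiv\frac{\Omega_{ab}}{\sqrt{\Omega_{aa}\Omega_{bb}}}=e^{-|s_a-s_b|}.$$

The inverse $R^{-1}$ is the matrix $T$ with each factor $\operatorname{sech}(\gamma\Delta_\ell)$ replaced by one.

Define

$$\psi(x,s)=\frac{f(x,\tau)}{\{\tau(1-\tau)\}^{\gamma/2}},\qquad \sigma=\frac{\dot\psi}{\psi},\qquad S_s=\{\psi(x,s)x'b:b\in\mathbb R^q\}\subset H .$$

Since $\sigma=2\tau(1-\tau)\partial_\tau\log f-\gamma(1-2\tau)$, condition (4) is exactly

$$|\sigma|\le\gamma .\tag{5}$$

In particular, $f$ is bounded above and away from zero on compact sets of levels, uniformly in $x$.

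Let $\mathcal H$ be the Sobolev space of functions $v:\mathbb R\to H$ with inner product

$$[v,w]=\frac12\int\big(\langle\dot v,\dot w\rangle+\langle v,w\rangle\big)ds,$$

and write $[v]^2=[v,v]$. Integration by parts gives

$$[v,e^{-|\cdot-s|}h]=\langle v(s),h\rangle,\qquad h\in H.\tag{6}$$

Define the closed subspaces

$$\mathcal M^G=\{v\in\mathcal H:v(s)\in S_s\text{ for all }s\},\qquad \mathcal M^J=\{v\in\mathcal H:v(s_\ell)\in S_{s_\ell}\text{ for all }\ell\}.$$

Given $c\neq0$, put

$$h_\ell=\sqrt{\Omega_{\ell\ell}}\,f(x,\tau_\ell)x'A_{\ell\ell}^{-1}c_\ell\in S_{s_\ell},\qquad k(s)=\sum_\ell e^{-|s-s_\ell|}h_\ell .$$

### Proof of Theorem 3.1

The ordering follows from Lemma B.1, because $\mathcal M^G\subset\mathcal M^J\subset\mathcal H$.

(i) Let $c$ involve only level $\ell$, so that $c'V^Sc=\|h_\ell\|^2$. Set $b_0=A_{\ell\ell}^{-1}c_\ell$ and

$$e_s=\frac{\psi(x,s)x'b_0}{\|\psi(x,s)x'b_0\|}\in S_s .$$

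Then $e_{s_\ell}=h_\ell/\|h_\ell\|$. Let $E_s$ and $\operatorname{Var}_s$ refer to the probability measure with density $e_s^2$ relative to the distribution of $x$, and put $m(s)=E_s\sigma(x,s)$. Differentiation gives $\dot e_s=(\sigma-m)e_s$. Hence, by (5),

$$\langle e_s,\dot e_s\rangle=0,\qquad\|\dot e_s\|^2=\operatorname{Var}_s\sigma\le\gamma^2 .$$

The function $v(s)=e^{-\kappa|s-s_\ell|}e_s$ belongs to $\mathcal M^G$, and

$$[v]^2=\frac12\int(\kappa^2+1+\operatorname{Var}_s\sigma)e^{-2\kappa|s-s_\ell|}ds=\kappa-\frac12\int(\gamma^2-\operatorname{Var}_s\sigma)e^{-2\kappa|s-s_\ell|}ds.\tag{7}$$

By (6), $[v,k]=\|h_\ell\|$. Lemma B.1 now yields

$$\frac{c'V^Sc}{c'V^Gc}\le[v]^2\le\kappa .\tag{8}$$

(ii) Let $P_s$ be the orthogonal projection of $H$ onto $S_s$, and put $u(s)=P_sk(s)$. By Lemma B.2, $u\in\mathcal M^G$ and $[u]^2\le\kappa^2[k]^2$. Since $h_\ell\in S_{s_\ell}$,

$$[u,k]=\sum_\ell\langle P_{s_\ell}k(s_\ell),h_\ell\rangle=\sum_\ell\langle k(s_\ell),h_\ell\rangle=[k]^2 .$$

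Therefore $c'V^Gc\ge[k]^4/[u]^2\ge\kappa^{-2}c'V^Sc$. ∎

### Proof of Theorem 3.2

Fix $b\in\mathcal B$. The perturbed quantile function has derivative $1/f+t\,x'\partial_\tau b$. This is positive for all $x$ and $\tau$ when $|t|$ is small, so $P_{t,b}$ is well defined. Its density-quantile function is $f/(1+tf\,x'\partial_\tau b)$. Its logarithmic derivative differs from that of $f$ by $O(|t|)$, and only on the support of $b$. This proves the first assertion.

Let $F$ be the unperturbed conditional distribution function. The perturbation does not change the conditional support, so we may replace $y$ by $U=F(y|x)$. Under $P_{t,b}$, the conditional quantile function of $U$ is

$$\Phi_t(\tau)=F\big(x'\beta(\tau)+tx'b(\tau)\,\big|\,x\big)=\tau+tf(x,\tau)x'b(\tau)+O(t^2),$$

uniformly in $(x,\tau)$. It is the identity outside a fixed compact interval. With $\tau_t=\Phi_t^{-1}(u)$, the conditional density of $U$ is

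$$p_t(u|x)=\frac{f(x,\tau_t)}{f(x,u)\{1+tf(x,\tau_t)x'\partial_\tau b(\tau_t)\}} .$$

The function $\log f$ is Lipschitz on compact intervals, uniformly in $x$. Thus $(p_t-1)/t$ is uniformly bounded. It converges to $-\partial_u\{f(x,u)x'b(u)\}$ wherever $f(x,\cdot)$ is differentiable. By dominated convergence, the family is differentiable in quadratic mean at $t=0$, with Fisher information $I(b)>0$.

In such a family, the local asymptotic minimax theorem (van der Vaart (1998, Theorem 8.11)) bounds the local quadratic risk of any estimator sequence below by the squared derivative of the target divided by the information. Here that ratio is $(\sum_\ell c_\ell'b(\tau_\ell))^2/I(b)$. Take the supremum over $b$. ∎

### Proof of Theorem 4.1

(i) We use a form of the Kantorovich inequality, a classical tool for bounding the inefficiency of least squares (see Bloomfield and Watson (1975)). If a random variable $r$ lies in $[e^{-a},e^a]$, then $r^2+1\le2r\cosh a$, and so

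$$2\sqrt{Er^2}\le Er^2+1\le2\cosh(a)\,Er .$$

Take $c$ and $e_s$ as in the proof of Theorem 3.1(i). Apply the inequality under $E_{s_j}$ to $r=\psi(x,s_{j+1})/\psi(x,s_j)$, with $a=\gamma\Delta_j$. It gives

$$\langle e_{s_j},e_{s_{j+1}}\rangle\ge\operatorname{sech}(\gamma\Delta_j).$$

Now $\Gamma_\ell=\min\{\phi'T\phi:\phi_\ell=1\}$. The off-diagonal entries of $T$ are nonpositive, so the minimizer can be taken nonnegative. Let $v\in\mathcal M^J$ be the function of least norm with $v(s_j)=\phi_je_{s_j}$ for all $j$. By (13) below,

$$[v]^2=\sum_{i,j}(R^{-1})_{ij}\phi_i\phi_j\langle e_{s_i},e_{s_j}\rangle\le\phi'T\phi=\Gamma_\ell .$$

Since $[v,k]=\|h_\ell\|$, Lemma B.1 proves (i).

(ii) Write $t_j=\tanh(\gamma\Delta_j)$, so that $t_0=t_L=1$. From $e^{-2\gamma\Delta_j}(1+t_j)=1-t_j$, induction from each end of the grid gives

$$\sum_{j\le a}w_je^{-2\gamma(s_a-s_j)}=1+t_a,\qquad\sum_{j\ge a}w_je^{-2\gamma(s_j-s_a)}=1+t_{a-1}.$$

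In stratum $j$, $\psi$ equals $\psi_j(s)=e^{-\gamma|s-s_j|}$. Consequently,

$$\sum_jw_j\psi_j(s_a)^2=2+t_a+t_{a-1}-w_a=2,$$

$$\sum_jw_j\psi_j(s_a)\psi_j(s_{a+1})=2e^{-\gamma\Delta_a}(1+t_a)=2\operatorname{sech}(\gamma\Delta_a).$$

The variable $\xi$ is centered and independent of the strata, and $f$ does not depend on it. Thus each $A_{ab}$ is block diagonal between $\xi$ and the other regressors, and Lemma B.4 applies.

(iii) The first assertion is in Lemma B.3. For the second, let $L=2p-1$. Place the grid points at distances $\frac32\log\{p/(p-j)\}$, $j=0,\dots,p-1$, on both sides of the middle point. The gap between points $j$ and $j+1$ is at most $3/(p-j)$. Its exponential weight in Lemma B.3 is $\{(p-j)/p\}^3$. Each gap thus contributes $O(p^{-3})$, and so does each end term. The total is $O(p^{-2})$. ∎

### Proof of Theorem 4.2

Take $L$ odd, with $\tau$ as the middle level. Replacing the regressor $z$ by $z/\sqrt\epsilon$ does not affect variance ratios for slopes. After this replacement, as $\epsilon\to0$, $A_{ab}$ converges to a diagonal matrix. Its intercept entry is the product of the two densities at $z=0$, and its slope entry is

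$$(\Omega_{aa}\Omega_{bb})^{\gamma/2}\cosh\big(\gamma\{\zeta(s_a)+\zeta(s_b)\}\big).$$

The limits of $A_{aa}$ and $J$ are nonsingular, so the variance ratios converge to those computed from the limiting matrices. These matrices satisfy Lemma B.4, with $\rho_{ab}=1$ for even $a-b$ and $\rho_{ab}=\operatorname{sech}(\gamma\Delta)$ for odd $a-b$.

For the middle slope, the limiting ratio is $\Gamma_\ell$. By Lemma B.3,

$$\kappa-\Gamma_\ell\le\frac{C\Delta^3}{1-e^{-2\Delta}}+(\kappa-1)e^{-(L-1)\Delta}.$$

Next, take slope weights $D\iota$, where $D$ is as in Lemma B.4 and $\iota$ is a vector of ones. The limiting ratio is $\sum_{a,b}R_{ab}\rho_{ab}/\iota'T^{-1}\iota$. The interior row sums of $T$ equal

$$\mu=\frac{\cosh\Delta-\operatorname{sech}(\gamma\Delta)}{\sinh\Delta},$$

and the two end rows sum to $(1+\mu)/2$. For small $\Delta$ we have $\mu\le1$, so Gershgorin's theorem gives $\iota'T^{-1}\iota\le L/\mu$. Also $L^{-1}\sum_{a,b}R_{ab}\to\coth(\Delta/2)$ as $L\to\infty$. The lower limit of the ratio is therefore at least

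$$\mu\operatorname{sech}(\gamma\Delta)\coth(\Delta/2),$$

which tends to $1+\gamma^2$ as $\Delta\to0$. Choose $\Delta$ small, then $L$ large, and then $\epsilon$ small. ∎

### Proof of Theorem 5.1

For the left inequality, use Example 1 with $\gamma=1$, the largest odd $L\le q-1$, and the grid of Theorem 4.1(iii). If necessary, add an independent random sign with coefficient zero to obtain $q$ regressors. By (3), the block of $V^G$ at $\tau$ does not depend on the other grid points, and it is no larger than the corresponding block of $V^J$.

For the right inequality, use the notation of the proof of Theorem 3.1(i), with $\gamma=1$ and $\ell=1$. Put $I=(s_1,s_1+1]$ and

$$\delta=\int_I(1-\operatorname{Var}_s\sigma)\,ds=\int_I\{E_s(1-\sigma^2)+m(s)^2\}\,ds .\tag{9}$$

By (7) and (8), the gain is at most $\sqrt2-\frac12e^{-2\sqrt2}\delta$. Divide $I$ into $N=6q$ cells $I_j=(r_{j-1},r_j]$ of length $\Delta=1/N$. It suffices to prove $\delta\ge c_0\Delta^2$ for an absolute constant $c_0>0$. Fix $\eta=(32\cdot66e^4)^{-1}$.

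*Step 1: consequences of log-concavity.* We have $\partial_\tau f=\dot\psi\cosh s-\psi\sinh s$. Concavity of $f$ therefore means $\ddot\psi\le\psi$ in the sense of measures. Take the right-continuous version of $\sigma(x,\cdot)$. It has locally bounded variation, and

$$d\sigma\le(1-\sigma^2)\,ds .$$

Its upward variation on $I$ is thus at most $\varepsilon(x)\equiv\int_I(1-\sigma^2)ds\le1$, and its total variation on $I$ is at most $4$. Let $v_j(x)$ be its total variation on $I_j$.

Call $x$ *good* if $\varepsilon(x)\le\eta\Delta$. For good $x$, each cell contains a point at which $|\sigma|\ge1-\eta$. Among these points, a negative value cannot precede a positive one, since the upward variation is at most $\eta$. The total variation before the last positive point is at most $\eta+2\varepsilon(x)\le3\eta$. The same holds after the first negative point. Hence, for good $x$,

$$\text{the }v_j(x)\text{ sum to at most }6\eta\text{ outside at most two adjacent cells.}\tag{10}$$

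*Step 2: the dimension bound.* Call a cell $I_j$ *active* if $v_j(x_j)>30\eta$ for some good $x_j$. We show that there are at most $3q$ active cells.

By (2), the functions

$$g_x(s)=1/\psi(x,s)=\sqrt{\tau(1-\tau)}\,\partial_\tau\{x'\beta(\tau)\}$$

span a space of dimension at most $q$. On this space define the linear functionals

$$\Lambda_j(g)=\int_{B_j}(d\dot g-g\,ds),\qquad B_j=I_{j-1}\cup I_j\cup I_{j+1},$$

where $I_0$ and $I_{N+1}$ are empty. Since $\dot g_x=-\sigma g_x$,

$$d\dot g_x-g_x\,ds=-g_x\,d\sigma-(1-\sigma^2)g_x\,ds .$$

Consider the active indices in one residue class modulo $3$. Their sets $B_j$ are disjoint. By (5), we may rescale each $g_{x_j}$ to lie in $[1,e]$ on $I$. The downward variation of $\sigma(x_j,\cdot)$ on $I_j$ exceeds $29\eta$, so

$$\Lambda_j(g_{x_j})\ge(29-2e)\eta .$$

The cell $I_j$ must be one of the exceptional cells for $x_j$ in (10), so $B_j$ contains all of them. Summing over the other active indices $i$ in the class gives

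$$\sum_{i\ne j}|\Lambda_i(g_{x_j})|\le7e\eta<(29-2e)\eta .$$

The matrix $(\Lambda_i(g_{x_j}))$ is strictly diagonally dominant. The functions $g_{x_j}$ are therefore linearly independent, and each residue class has at most $q$ active indices.

*Step 3: inactive cells.* For $s\in I$, let $p(x,s)$ be the density of the measure defining $E_s$ relative to that defining $E_{s_1}$. By (5), $e^{-4}\le p\le e^4$. Hence $E_{s_1}\varepsilon(x)\le e^4\delta$. The points that are not good thus have probability at most $e^4\delta/(\eta\Delta)$ under $E_{s_1}$. For good $x$, (10) shows that the $v_j(x)$ sum to at most $66\eta$ over inactive cells.

Since $\dot p=2(\sigma-m)p$ and $m=E_{s_1}[p\sigma]$,

$$m(s)-m(r)=2\int_r^s\operatorname{Var}_t\sigma\,dt+E_{s_1}\int_{(r,s]}p\,d\sigma .$$

Define $o_j=\sup_{s\in I_j}|m(s)-m(r_{j-1})-2(s-r_{j-1})|$. It follows that

$$\sum_{j\text{ inactive}}o_j\le2\delta+e^4\Big(66\eta+\frac{4e^4\delta}{\eta\Delta}\Big).\tag{11}$$

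Choose $c_0\in(0,1/40)$ with $2c_0+4e^8c_0/\eta\le1/32$, and suppose that $\delta<c_0\Delta^2$. Then (11) is at most $1/16$, so at most $N/4$ inactive cells have $o_j>\Delta/4$. By Step 2, at least $N/2$ cells are inactive. Thus at least $N/4$ cells have $o_j\le\Delta/4$.

A linear function of slope $2$ has $L^2$ norm at least $\Delta^{3/2}/\sqrt3$ on a cell. On each of these cells, therefore,

$$\int_{I_j}m^2\,ds\ge\Big(\frac1{\sqrt3}-\frac14\Big)^2\Delta^3>\frac{\Delta^3}{10}.$$

By (9), $\delta\ge\Delta^2/40$, which is a contradiction. ∎

## B Auxiliary lemmas

**Lemma B.1.** *Under Assumptions 1 and 2,*

$$c'V^Sc=[k]^2,\qquad c'V^Jc=\sup_{0\ne v\in\mathcal M^J}\frac{[v,k]^2}{[v]^2},\qquad c'V^Gc=\sup_{0\ne v\in\mathcal M^G}\frac{[v,k]^2}{[v]^2}.$$

*The last two quantities are thus squared norms of orthogonal projections of $k$.*

*Proof.* By (6), $[k]^2=\sum_{a,b}R_{ab}\langle h_a,h_b\rangle=c'V^Sc$.

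Wherever $v(s)\in S_s$, define $b(\tau)$ by

$$\sqrt{\tau(1-\tau)}\,v(s)=f(x,\tau)x'b(\tau).\tag{12}$$

Then (6) gives $[v,k]=\sum_\ell c_\ell'b(\tau_\ell)$ for $v\in\mathcal M^J$.

Also by (6), the function of least norm with prescribed values $v(s_j)=v_j$ has the form $\sum_je^{-|\cdot-s_j|}a_j$ with $a_j\in H$. Its squared norm is

$$\sum_{i,j}(R^{-1})_{ij}\langle v_i,v_j\rangle .\tag{13}$$

Under (12), this equals $\mathbf b'J\mathbf b$, where $\mathbf b$ stacks the $b(\tau_\ell)$. The second identity follows from $c'J^{-1}c=\max_{\mathbf b\ne0}(c'\mathbf b)^2/\mathbf b'J\mathbf b$.

For $b\in\mathcal B$, formula (12) defines an element $v$ of $\mathcal M^G$. A change of variable and an integration by parts give

$$I(b)=\frac12\int\|\dot v-\tanh(s)v\|^2ds=[v]^2 .$$

It remains to show that these elements are dense in $\mathcal M^G$. Multiplication by smooth scalar cutoffs reduces the problem to compactly supported $v$. For such $v$,

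$$b(\tau)=\sqrt{\tau(1-\tau)}\,E[f^2xx']^{-1}E[fxv]$$

has compact support and a square integrable derivative, since $f$ is locally Lipschitz in $\tau$, uniformly in $x$. Mollifying $b$ gives the required approximation. ∎

**Lemma B.2.** *Under Assumptions 1 and 2, for any $k\in\mathcal H$, the function $u(s)=P_sk(s)$ belongs to $\mathcal M^G$ and satisfies $[u]^2\le(1+\gamma^2)[k]^2$.*

*Proof.* Let $X_s:\mathbb R^q\to H$ be the map $b\mapsto\psi(x,s)x'b$. Then $P=X(X^*X)^{-1}X^*$ and $\dot X=\sigma X$, where $\sigma$ acts by multiplication. Differentiation gives, for almost every $s$,

$$\dot P=B+B^*,\qquad B=(\mathrm{Id}-P)\sigma P,\qquad\|B\|\le\gamma .$$

In particular $u\in\mathcal H$. Put $w=k-u$. Differentiating $Pu=u$ and $Pw=0$ gives the orthogonal decompositions

$$\dot u=u_1+Bu,\qquad\dot w=w_1-B^*w,$$

where $u_1=P\dot u\in S_s$ and $w_1=(\mathrm{Id}-P)\dot w\in S_s^\perp$.

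Let $r=\gamma/\kappa$. Since $\|B\|\le\gamma$,

$$U^2\equiv\|\dot u\|^2+\|u\|^2\ge\|u_1\|^2+r^{-2}\|Bu\|^2,$$

$$W^2\equiv\|\dot w\|^2+\|w\|^2\ge\|w_1\|^2+r^{-2}\|B^*w\|^2 .$$

By the Cauchy–Schwarz inequality,

$$|\langle\dot u,\dot w\rangle+\langle u,w\rangle|=|\langle Bu,w_1\rangle-\langle u_1,B^*w\rangle|\le rUW .$$

Therefore

$$\|\dot k\|^2+\|k\|^2\ge U^2+W^2-2rUW\ge(1-r^2)U^2=\kappa^{-2}U^2 .$$

Integrate over $s$. ∎

**Lemma B.3.** *We have $\Gamma_\ell=(\lambda^-+\lambda^+)/2$, where $\lambda^\pm\in[1,\kappa]$ and*

$$\kappa-\lambda^+\le C\sum_{j=\ell}^{L-1}e^{-2(s_j-s_\ell)}\Delta_j^3+(\kappa-1)e^{-2(s_L-s_\ell)}.$$

*The mirror image of this bound holds for $\lambda^-$. The constant $C$ depends only on $\gamma$.*

*Proof.* Write

$$2\phi'T\phi=\phi_1^2+\phi_L^2+\sum_{j=1}^{L-1}\Big\{(\phi_j^2+\phi_{j+1}^2)\coth\Delta_j-\frac{2\operatorname{sech}(\gamma\Delta_j)}{\sinh\Delta_j}\phi_j\phi_{j+1}\Big\}.$$

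Minimize successively from both ends, keeping $\phi_\ell=1$. The terms on the right of $\ell$ contribute $\lambda^+=\Psi_{\Delta_\ell}\circ\dots\circ\Psi_{\Delta_{L-1}}(1)$, where

$$\Psi_\Delta(\lambda)=\coth\Delta-\frac{\operatorname{sech}^2(\gamma\Delta)}{\sinh^2\Delta\,(\coth\Delta+\lambda)} .$$

The terms on the left contribute the analogous $\lambda^-$. The map $\Psi_\Delta$ is increasing, $\Psi_\Delta(1)\ge1$, and

$$\kappa-\Psi_\Delta(\kappa)=\frac{\gamma^2\sinh^2\Delta-\tanh^2(\gamma\Delta)}{\sinh^2\Delta\,(\coth\Delta+\kappa)} .$$

This quantity is nonnegative, since $\tanh(\gamma\Delta)\le\gamma\Delta\le\gamma\sinh\Delta$. It is bounded, and is $O(\Delta^3)$ near zero, so it is at most $C\Delta^3$ for all $\Delta$. Thus $\Psi_\Delta$ maps $[1,\kappa]$ into itself. On that interval,

$$\Psi_\Delta(\kappa)-\Psi_\Delta(\lambda)=\frac{\operatorname{sech}^2(\gamma\Delta)\,(\kappa-\lambda)}{(\cosh\Delta+\kappa\sinh\Delta)(\cosh\Delta+\lambda\sinh\Delta)}\le e^{-2\Delta}(\kappa-\lambda).$$

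Iteration proves the bound. ∎

**Lemma B.4.** *Suppose that every $A_{ab}$ is block diagonal between one regressor and the others, with entry $\alpha_{ab}$ for that regressor. Put $\rho_{ab}=\alpha_{ab}/\sqrt{\alpha_{aa}\alpha_{bb}}$ and $D=\operatorname{diag}(\sqrt{\alpha_{aa}/\Omega_{aa}})$. If $\rho_{a,a+1}=\operatorname{sech}(\gamma\Delta_a)$ for all $a<L$, the submatrices of $V^S$ and $V^J$ for its $L$ coefficients are, respectively,*

$$D^{-1}(R_{ab}\rho_{ab})_{a,b}D^{-1}\qquad\text{and}\qquad D^{-1}T^{-1}D^{-1}.$$

*In particular, the ratio of their $\ell$th diagonal entries is $\Gamma_\ell$.*

*Proof.* The first formula follows from the definition of $V^S$. The matrix $J$ is block diagonal, and the relevant block is $D\big((R^{-1})_{ab}\rho_{ab}\big)_{a,b}D$. Since $R^{-1}$ is tridiagonal, this block equals $DTD$. ∎

## References

[1] Anderson, T.W. and D.A. Darling (1952) Asymptotic theory of certain "goodness of fit" criteria based on stochastic processes, *Annals of Mathematical Statistics*, 23, 193-212.

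[2] Bloomfield, P. and G.S. Watson (1975) The inefficiency of least squares, *Biometrika*, 62, 121-128.

[3] Chamberlain, G. (1987) Asymptotic efficiency in estimation with conditional moment restrictions, *Journal of Econometrics*, 34, 305-334.

[4] Chamberlain, G. (1994) Quantile regression, censoring, and the structure of wages, in C. Sims (ed.) *Advances in Econometrics*, Cambridge University Press.

[5] Chen, K., Y. Lin, Z. Wang and Z. Ying (2017) Nearly semiparametric efficient estimation of quantile regression, arXiv:1705.09599.

[6] Dimitriadis, T., T. Fissler and J. Ziegel (2020) The efficiency gap, arXiv:2010.14146.

[7] Dümbgen, L., P. Kolesnyk and R.A. Wilke (2017) Bi-log-concave distribution functions, *Journal of Statistical Planning and Inference*, 184, 1-17.

[8] Feng, Y., Y. Chen and X. He (2015) Bayesian quantile regression with approximate likelihood, *Bernoulli*, 21, 832-850.

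[9] Hodges, J.L. and E.L. Lehmann (1956) The efficiency of some nonparametric competitors of the t-test, *Annals of Mathematical Statistics*, 27, 324-335.

[10] Laha, N., Z. Miao and J.A. Wellner (2021) Bi-$s^*$-concave distributions, *Journal of Statistical Planning and Inference*, 215, 127-157.

[11] Newey, W.K. and J.L. Powell (1990) Efficient estimation of linear and type I censored regression models under conditional quantile restrictions, *Econometric Theory*, 6, 295-317.

[12] Otsu, T. (2003) Empirical likelihood for quantile regression, Working paper, University of Wisconsin-Madison.

[13] van der Vaart, A.W. (1998) *Asymptotic Statistics*, Cambridge University Press.

[14] Yang, Y. and X. He (2012) Bayesian empirical likelihood for quantile regression, *Annals of Statistics*, 40, 1102-1131.

[15] Zou, H. and M. Yuan (2008) Composite quantile regression and the oracle model selection theory, *Annals of Statistics*, 36, 1108-1126.
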